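# Padé Models of Regular Time-Delay Systems: A Necessary and Sufficient Condition for Convergence of the Running Output-to-Output Gain and the Optimal H∞ Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The performance of a system with constant delays is often computed by replacing each delay with a diagonal Padé approximant. This paper determines when that procedure converges for two quantities. The first is the running output-to-output gain, which is the value of the dissipativity LMI for stealthy perturbations. The second is the optimal H∞ output-feedback cost. For distinct delays and orders tending to infinity, each converges for all regular retarded systems (those satisfying rank conditions of the usual kind) if and only if the delays are rationally independent and the orders are asymptotically proportional to the delays. With equal orders, the limit can overestimate the gain of a stable first-order system by an arbitrarily large factor. Approximating suitable base delays restores convergence for regular systems with arbitrary constant delays.

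## 1. Introduction

In a networked control system, a perturbation may reach the protected process and the anomaly detector through paths with different delays. The damage it can cause before an alarm depends on which path is faster. A finite-dimensional model used for security analysis should therefore preserve the order in which signals arrive.

The output-to-output gain (OOG) of Teixeira et al. (2015) measures the largest performance loss compatible with a small residual. Seifullaev and Teixeira (2026) extended it to delay systems. They derived sufficient Lyapunov–Krasovskii conditions and also proposed applying the delay-free linear matrix inequality (LMI) to a Padé model. They left open how this approximation affects the gain. The same question arises in H∞ synthesis, where high-order Padé designs serve as benchmarks; see, e.g., Peet (2020).

Known convergence results mainly concern problems in which high frequencies are negligible. They include uniform rational approximation of strictly proper delay systems (Glover et al., 1991) and approximate H∞ synthesis with bounded input and output operators (Morris, 2001). Recently, Scholl (2026) treated the H∞ norm of Padé models of strictly proper systems with one delay, and Provoost and Michiels (2026) treated the H² norm for several delays. When high frequencies do matter, the H∞ norm can be discontinuous at rationally dependent delays (Gumussoy and Michiels, 2011). To our knowledge, no condition on the relative approximation orders has been shown to be necessary.

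The OOG compares two outputs, so high frequencies matter even when both outputs are strictly proper. Above its bandwidth, a Padé approximant behaves locally like a shorter delay. Two approximants can therefore reverse the order of arrival, and raising both orders need not remove the reversal.

The contributions are as follows. Regularity is defined in Section 2.

- *A complete convergence criterion.* For distinct delays $h_j$ and orders $N_j\to\infty$, the running OOG converges for all regular systems exactly when the delays are rationally independent and the numbers $N_j/h_j$ are asymptotically equal. This condition is also sufficient for the infinite-horizon OOG.
- *H∞ synthesis.* The same condition is necessary and sufficient for convergence of the optimal output-feedback cost for all regular plants. The plants may be unstable and may have delayed feedthrough.
- *The cause of failure and a remedy.* Equal-order models contain, in the limit, a system with the reciprocal delays $1/h_j$. A change of base delays makes the exact running OOG of every regular system a limit of finite LMI problems.

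Section 2 states the problems and Section 3 proves the criterion. Section 4 treats special cases, Section 5 gives an example, and Section 6 concludes.

## 2. Problem Formulation

Let $h_1,\dots,h_m>0$ be distinct, and let $z_j$ denote the delay by $h_j$. Consider

$$
\dot x=A(z)x+B(z)a,\qquad y_{\rm p}=C_{\rm p}(z)x+D_{\rm p}(z)a,\qquad y_{\rm r}=C_{\rm r}(z)x+D_{\rm r}(z)a, \tag{1}
$$

with zero initial conditions and real matrices that are polynomial in $z=(z_1,\dots,z_m)$. Here $a\in L_{2e}$ is the perturbation, $y_{\rm p}$ is the performance output and $y_{\rm r}$ is the residual. The transfer matrices are $G_{\rm p}(s,z)$ and $G_{\rm r}(s,z)$.

The *running OOG* is

$$
\Lambda=\sup_{T>0}\ \sup_a\big\{\|y_{\rm p}\|^2_{L_2[0,T]}:\ \|y_{\rm r}\|^2_{L_2[0,T]}\le1\big\}.
$$

It is the largest damage that can accumulate before the alarm. Taking only $T=\infty$ gives the infinite-horizon gain of Seifullaev and Teixeira (2026), denoted by $OOG$. Clearly $OOG\le\Lambda$.

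Dissipativity with a nonnegative storage function always bounds $\Lambda$. For a controllable finite-dimensional realization, the best bound given by the dissipativity LMI equals $\Lambda$ (Willems, 1972; Trentelman and Willems, 1991). Thus the Padé-based LMI method computes the running OOG of the Padé model.

The diagonal Padé approximant of $e^{-s}$ of order $N\ge1$ is

$$
r_N(s)=\frac{\theta_N(-s/2)}{\theta_N(s/2)},\qquad \theta_N(p)=\sum_{l=0}^N\frac{(N+l)!}{(N-l)!\,l!\,2^l}\,p^{N-l}. \tag{2}
$$

It is stable and all-pass, and it converges to $e^{-s}$ locally uniformly. Fix a sequence of order vectors $(N_1,\dots,N_m)$, indexed by $n$, with $\min_jN_j\to\infty$. Suppressing $n$, put

$$
b_j(s)=r_{N_j}(h_js),\qquad \kappa_j=(2N_j+1)/h_j .
$$

For a function $F(s,z)$, write

$$
F^\circ(s)=F(s,e^{-sh_1},\dots,e^{-sh_m}),\qquad F^{(n)}(s)=F(s,b_1(s),\dots,b_m(s)).
$$

The gains of the Padé model are $\Lambda_n$ and $OOG_n$.

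The space $H^\infty$ consists of the bounded holomorphic matrix functions on $\operatorname{Re}s>0$. For functions of $s$, $\|\cdot\|$ is the essential supremum norm on the imaginary axis. We put $q=1/(s+1)$ and $\mathcal P=\mathbb R[q,z_1,\dots,z_m]$. For $k\in\mathbb Z^m$, we write $z^k=\prod_jz_j^{k_j}$.

**Definition 1.** System (1) is *regular* if there is a square rational matrix $W(s,z)$, with $W^\circ(s)$ defined and invertible for some $s$, such that:

- $P=G_{\rm p}W$ and $R=G_{\rm r}W$ have entries in $\mathcal P$;
- $|R^\circ(s)v|\ge c|v|$ for some $c>0$, all $v$ and all $\operatorname{Re}s>0$.

This corresponds to the familiar requirements that the residual have no unstable zeros and no excess relative degree, after common factors are removed. Since $b_j\to e^{-sh_j}$, the matrix $W^{(n)}$ is also defined and generically invertible for large $n$.

For the synthesis problem, consider the plant

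$$
\dot x=Ax+B_1w+B_2u,\qquad e=C_1x+D_{11}w+D_{12}u,\qquad y=C_2x+D_{21}w, \tag{3}
$$

whose matrices are again polynomial in $z$. Put $E=q(sI-A)$ and define the following matrices over $\mathcal P$:

$$
\mathbf A=\begin{bmatrix}E&-qB_2\end{bmatrix},\quad
\mathbf B=\begin{bmatrix}E\\-C_2\end{bmatrix},\quad
\mathbf C=\begin{bmatrix}C_1&D_{12}\end{bmatrix},\quad
\mathbf D=\begin{bmatrix}qB_1\\D_{21}\end{bmatrix}.
$$

We use the closed-loop parametrization of Wang et al. (2019). A proper controller $K$ is stabilizing if the map $\Phi:(d_1,d_2)\mapsto(x,u)$ defined by $Ex-qB_2u=d_1$ and $u=K(C_2x+d_2)$ belongs to $H^\infty$. These maps are exactly the solutions $\Phi\in H^\infty$ of

$$
\mathbf A^\circ\Phi=\begin{bmatrix}I&0\end{bmatrix},\qquad \Phi\mathbf B^\circ=\begin{bmatrix}I\\0\end{bmatrix}. \tag{4}
$$

Indeed, (4) gives $\Phi_{11}\to I$ as $\operatorname{Re}s\to\infty$, and the controller is recovered as $K=\Phi_{22}-\Phi_{21}\Phi_{11}^{-1}\Phi_{12}$. The optimal cost is

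$$
J=\inf\big\{\|D_{11}^\circ+\mathbf C^\circ\Phi\mathbf D^\circ\|:\ \Phi\in H^\infty\text{ satisfies (4)}\big\}.
$$

Replacing $\circ$ by $(n)$ defines the Padé cost $J_n$.

**Definition 2.** Plant (3) is *regular* if:

- $\mathbf A^\circ$ has a right inverse and $\mathbf B^\circ$ has a left inverse in $H^\infty$;
- on the imaginary axis, $\begin{bmatrix}\mathbf A^\circ\\ \mathbf C^\circ\end{bmatrix}$ has full column rank and $\begin{bmatrix}\mathbf B^\circ&\mathbf D^\circ\end{bmatrix}$ has full row rank, with smallest singular values bounded away from zero.

These are the standard stabilizability, detectability and rank assumptions of H∞ control. Our objective is to find all delays and order sequences for which $\Lambda_n\to\Lambda$ and $J_n\to J$ in every regular problem.

## 3. Main result: a convergence criterion for Padé models

### 3.1 The gain as a factorization problem

We use two classical results on $H^\infty$ matrices.

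- *Leech's theorem* (Leech, 2014). Let $T_F$ denote multiplication by $F$ on $H^2$. There is $Y\in H^\infty$ with $F=GY$ and $\|Y\|\le c$ if and only if $T_FT_F^*\le c^2T_GT_G^*$.
- *The matrix corona theorem* (Fuhrmann, 1968). A matrix that is uniformly bounded below on the half-plane has a left inverse in $H^\infty$.

**Lemma 1.** For every system (1),

$$
\Lambda=\min\{\|X\|^2:\ X\in H^\infty,\ G_{\rm p}^\circ=XG_{\rm r}^\circ\},
$$

where $\min\emptyset=\infty$. The same formula holds for the Padé models, and $\liminf_n\Lambda_n\ge\Lambda$.

*Proof.* If $X$ is feasible, then $y_{\rm p}=Xy_{\rm r}$, and causality gives $\Lambda\le\|X\|^2$.

Conversely, let $\Lambda<\infty$ and put $\psi=\det(q(sI-A))$. The matrices $F=\psi G_{\rm p}$ and $G=\psi G_{\rm r}$ have entries in $\mathcal P$. Apply inputs $a=\psi^\circ\xi$ and shift the final time to zero. By density,

$$
\|\Pi_-F^\circ\xi\|_{L_2}^2\le\Lambda\,\|\Pi_-G^\circ\xi\|_{L_2}^2\qquad\text{for all }\xi\in L_2(-\infty,0),
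$$

where $\Pi_-$ is restriction to negative times. Complex conjugation on the imaginary axis turns this into Leech's inequality for the transposes of $F^\circ$ and $G^\circ$. Hence $F^\circ=XG^\circ$ with $\|X\|^2\le\Lambda$. The same argument applies to the Padé models.

Finally, suppose $\liminf\Lambda_n<\infty$, and take minimizers $X_n$ along a subsequence attaining this lower limit. By Montel's theorem they have a locally uniform limit point $X$. Passing to the limit in $F^{(n)}=X_nG^{(n)}$ shows that $X$ is feasible. ∎

### 3.2 Causality of products of Padé approximants

A solution $X$ may use any net delay $k\cdot h\ge0$, even when $k$ has negative entries. Its Padé counterpart $b^k$ then generally has unstable poles. We need to know when $b^k$ is nevertheless close to $H^\infty$.

Write $r_N(i\omega)=e^{-i\varphi_N(\omega)}$ with $\varphi_N(0)=0$. Define the even function $g_N$ by $\varphi_N'(\omega)=g_N(\omega/(2N+1))$. The group delay of $b_j$ at frequency $\omega$ is then $h_jg_{N_j}(\omega/\kappa_j)$.

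**Lemma 2.** Let $g(y)=1$ for $|y|\le1$ and $g(y)=1-\sqrt{1-y^{-2}}$ for $|y|>1$. Then

$$
(1+y^2)g_N(y)\to(1+y^2)g(y)\quad\text{uniformly on }[0,\infty].
$$

The limit is continuous and strictly positive, with value $1/2$ at infinity.

*Proof.* Put $\nu=N+\frac12$. The expression of $\theta_N$ through half-integer Bessel functions gives

$$
\varphi_N(\omega)=\omega-2\alpha_N(\omega/2),\qquad\omega>0, \tag{5}
$$

where $\alpha_N(x)$ is the continuous argument of $-Y_\nu(x)+iJ_\nu(x)$ with $\alpha_N(0+)=0$. The Wronskian identity and the finite expansion of $J_\nu^2+Y_\nu^2$ (DLMF, §§10.18, 10.49) give

$$
\frac1{\alpha_N'(\nu y)}=M_N(y):=\sum_{l=0}^N\binom{2l}{l}(2y)^{-2l}\prod_{j=1}^{l}\Big(1-\frac{(j-\frac12)^2}{\nu^2}\Big).
$$

Thus $g_N=1-1/M_N$.

The coefficients of $M_N$ are nonnegative and nondecreasing in $N$. By monotone convergence, $M_N(y)$ increases to $(1-y^{-2})^{-1/2}$ for $y>1$ and to infinity for $0<y\le1$. Each function $(1+y^2)g_N(y)$ is continuous on $[0,\infty]$, with values $1$ at zero and $\frac12(1-\frac1{4\nu^2})$ at infinity. Dini's theorem gives uniform convergence. ∎

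Call the orders *balanced* if $\kappa_i/\kappa_j\to1$ for all $i,j$. Equivalently, $N_i/N_j\to h_i/h_j$.

**Lemma 3.**

(i) If the orders are balanced and $k\cdot h>0$, then $\operatorname{dist}(b^k,H^\infty)\to0$.

(ii) If they are not balanced, there is $k\in\mathbb Z^m$ with $k\cdot h>0$ such that $\operatorname{dist}(b^k,H^\infty)\to1$ along a subsequence.

(iii) If $k\ne0$ and $k\cdot h=0$, then $\liminf_n\|b^k-1\|>0$, whatever the orders.

*Proof.* (i) Put $\kappa=\kappa_1$, $y=\tan(t/2)$ and $U(t)=b^k(i\kappa y)=e^{-i\Theta(t)}$. The function $U$ is smooth and $2\pi$-periodic. By Lemma 2 and balance,

$$
\frac{\Theta'(t)}{\kappa}=\frac{1+y^2}{2}\sum_jk_jh_j\,g_{N_j}\Big(\frac{\kappa y}{\kappa_j}\Big)\longrightarrow\varrho(t):=\frac{k\cdot h}{2}(1+y^2)g(y)
$$

uniformly in $t$. The function $\varrho$ is continuous, periodic and strictly positive.

Choose $\chi\in C_c^\infty(0,\infty)$ equal to one on the range of $\varrho$. Write $\chi(\lambda)=\int f(\tau)e^{i\lambda\tau}d\tau$ with $f\in L_1(\mathbb R)$, and set

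$$
V(t)=\int f(\tau)\,U(t-\tau/\kappa)\,d\tau .
$$

If $U=\sum_lU_le^{-ilt}$, then $V=\sum_l\chi(l/\kappa)U_le^{-ilt}$. Thus $V$ is a polynomial in $e^{-it}=(\kappa-s)/(\kappa+s)$ and belongs to $H^\infty$.

For each $\tau$, we have $U(t-\tau/\kappa)/U(t)\to e^{i\varrho(t)\tau}$ uniformly in $t$. Dominated convergence gives $V/U\to\chi(\varrho)=1$ uniformly.

(ii) Along a subsequence, $\kappa_j/\kappa_l\to c\in[0,1)$ for some $j\ne l$. Fix $y\in(c,1)$ and put $\omega_n=y\kappa_l$. By Lemma 2, at bounded distance from $\omega_n$ the group delays of $b_l$ and $b_j$ converge uniformly to $h_l$ and $\rho h_j$. Here $\rho=g(y/c)<1$, with $\rho=0$ if $c=0$.

Choose positive integers $p,p'$ such that

$$
\rho\,ph_j<p'h_l<ph_j, \tag{6}
$$

and let $b^k=b_j^{p}/b_l^{p'}$. Then $k\cdot h>0$, whereas

$$
b^k(i\omega_n+it)/b^k(i\omega_n)\to e^{i\lambda t},\qquad\lambda=p'h_l-\rho\,ph_j>0.
$$

Suppose $\|b^k-Q_n\|\le d<1$ along a further subsequence, with $Q_n\in H^\infty$. The functions $Q_n(s+i\omega_n)/b^k(i\omega_n)$ are bounded, so they have a weak-* limit point $Q\in H^\infty$. It satisfies $\|1-e^{-\lambda s}Q\|\le d$. Letting $\operatorname{Re}s\to\infty$ gives $1\le d$, a contradiction. Since the distance never exceeds one, (ii) follows.

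(iii) By (5) and $k\cdot h=0$,

$$
b^k(i\omega)=\exp\Big(2i\sum_jk_j\,\alpha_{N_j}(h_j\omega/2)\Big).
$$

Suppose $\|b^k-1\|\to0$ along a subsequence. The sum is continuous in $\omega$ and vanishes at zero, so it tends to zero uniformly.

For $0<x\le\nu$, we have $J_\nu(x)>0>Y_\nu(x)$. The transition asymptotics of these functions (DLMF, §10.19(iii)) therefore give, for $t<0$,

$$
\alpha_N(\nu+t\nu^{1/3})\to\beta(t):=\arctan\frac{\operatorname{Ai}(2^{1/3}|t|)}{\operatorname{Bi}(2^{1/3}|t|)}>0 .
$$

Moreover, $\log\beta(t)\sim-\frac{4\sqrt2}{3}|t|^{3/2}$ as $t\to-\infty$ (DLMF, §9.7). Since $\alpha_N$ is increasing, the convergence persists along sequences $t_N\to t$, and the limit is zero if $t_N\to-\infty$.

Consider only indices with $k_j\ne0$, and let $\kappa_*$ be the smallest of their $\kappa_j$. After passing to a subsequence,

$$
(\kappa_j-\kappa_*)/\kappa_*^{1/3}\to a_j\in[0,\infty],
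$$

and some $a_j$ is zero. Evaluate the sum at $\omega=\kappa_*-\xi\kappa_*^{1/3}$, where $\xi>0$. The transition variable of the $j$th term is

$$
(h_j/2)^{2/3}\,\frac{\omega-\kappa_j}{\kappa_j^{1/3}}\longrightarrow-(h_j/2)^{2/3}(\xi+a_j),
$$

including when $a_j=\infty$. Hence

$$
\sum_{j:\,a_j<\infty}k_j\,\beta\big(-(h_j/2)^{2/3}(\xi+a_j)\big)=0\qquad\text{for all }\xi>0.
$$

As $\xi\to\infty$, the logarithm of the modulus of the $j$th term is asymptotic to $-\frac{2\sqrt2}{3}h_j\xi^{3/2}$. The delays are distinct, so the term with the smallest delay dominates. This is a contradiction. ∎

### 3.3 Transfer of solutions to the Padé model

The next lemma carries any causal solution from the delay system to its Padé models. Besides Lemma 3, it uses two classical devices: Bochner–Fejér averaging and gluing by a fractional power of a peak function.

**Lemma 4.** Let the delays be rationally independent and the orders balanced. Consider finitely many affine maps $\mathcal L(Q)=T_0+T_1QT_2$, where $T_0,T_1,T_2$ are matrices over $\mathcal P$. For every $Q\in H^\infty$ there are $Q_n\in H^\infty$ such that

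$$
\limsup_n\|\mathcal L^{(n)}(Q_n)\|\le\|\mathcal L^\circ(Q)\|
$$

for all these maps simultaneously.

*Proof.* Fix $\delta\in(0,1)$ and put $c_{\mathcal L}=\|\mathcal L^\circ(Q)\|$. Write $\mathcal L(s,z;Y)$ for the value of the map at a matrix $Y$. Every choice below can be made for all the maps at once.

*Step 1: continuity.* The functions $T_i^\circ$ are bounded and Lipschitz on the closed half-plane. For small $\eta>0$, the function $\tilde Q(s)=Q(s+\eta)$ is therefore continuous up to the axis and satisfies $\|\mathcal L^\circ(\tilde Q)\|\le c_{\mathcal L}+\delta$.

*Step 2: a solution at infinite frequency.* For bounded continuous $f$, let $\mu(f)$ be the limit of $\frac1{2T}\int_{-T}^Tf(\omega)\,d\omega$ along a fixed free ultrafilter on $T\in\mathbb N$. This positive mean vanishes on functions tending to zero at infinity. By rational independence and Weyl's theorem, it maps $f(e^{-i\omega h})$ to the Haar integral of $f$, for every $f\in C(\mathbb T^m)$.

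Let $K\ge0$ be a Fejér kernel on $\mathbb T^m$. With componentwise multiplication on the torus, define the Laurent polynomial

$$
S(z)=\mu\big(\tilde Q(i\omega)\,K(ze^{i\omega h})\big).
$$

Its coefficient at $z^k$ is a multiple of $\mu(\tilde Q(i\omega)e^{i\omega k\cdot h})$. If $k\cdot h<0$, Cauchy's theorem on a half-strip bounds the corresponding integral over $[-T,T]$ by $2\|Q\|/|k\cdot h|$. That coefficient is therefore zero. Thus $S$ contains only a constant term and monomials with $k\cdot h>0$.

For $z\in\mathbb T^m$ and a constant $C$ independent of $K$,

$$
|\mathcal L(\infty,z;\tilde Q(i\omega))|\le c_{\mathcal L}+\delta+C|z-e^{-i\omega h}|+C|q(i\omega)|.
$$

Average this inequality against $K(ze^{i\omega h})$, which has mean one. Since $\mathcal L$ is affine, a kernel of sufficiently high degree gives $|\mathcal L(\infty,z;S(z))|\le c_{\mathcal L}+2\delta$. Consequently, for some $\Omega_0$,

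$$
|\mathcal L(i\omega,z;S(z))|\le c_{\mathcal L}+3\delta\qquad(|\omega|\ge\Omega_0,\ z\in\mathbb T^m). \tag{7}
$$

By Lemma 3(i), there are $S_n\in H^\infty$ with $\|S_n-S(b)\|\to0$.

*Step 3: gluing.* Put

$$
\phi(s)=(1+s/\Omega)^{-\delta},\qquad Q_n=\phi\tilde Q+(1-\phi)S_n .
$$

Since $|\phi|\le1$ and $|\arg\phi|\le\pi\delta/2$, we have $|\phi|+|1-\phi|\le1+2\delta$. Choose $\Omega$ so large that

$$
|1-\phi(i\omega)|\,|\mathcal L(i\omega,z;S(z))|\le\delta\qquad(|\omega|\le\Omega_0,\ z\in\mathbb T^m). \tag{8}
$$

Because $\phi$ vanishes at infinity, $\|\phi\,(b_j-e^{-sh_j})\|\to0$. Hence, uniformly on the axis,

$$
|\mathcal L^{(n)}(Q_n)|\le|\phi|(c_{\mathcal L}+\delta)+|1-\phi|\,|\mathcal L(i\omega,b;S(b))|+o(1).
$$

By (7) and (8), the right side is at most $(1+2\delta)(c_{\mathcal L}+3\delta)+o(1)$. A diagonal choice with $\delta\to0$ completes the proof. ∎

### 3.4 The criterion

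**Theorem 1.** Let $h_1,\dots,h_m>0$ be distinct, and let $\min_jN_j\to\infty$. The following statements are equivalent.

(a) $\Lambda_n\to\Lambda$ for every regular system (1) with these delays.

(b) $J_n\to J$ for every regular plant (3) with these delays.

(c) The delays are rationally independent, and $N_i/N_j\to h_i/h_j$ for all $i,j$.

Under (c), also $OOG_n\to OOG$ for every regular system. If (c) fails, then (a) already fails for an exponentially stable single-input system with $A$ affine in $z$, constant input and output matrices, and no feedthrough.

*Proof.* **(c) implies (a).** By the corona theorem, $R^\circ$ has a left inverse $L\in H^\infty$. In particular, $X=P^\circ L$ shows that $\Lambda<\infty$.

Apply Lemma 4 to $L$ with the maps $Q\mapsto Q$ and $Q\mapsto I-QR$. This gives a bounded sequence $L_n$ with $\|I-L_nR^{(n)}\|\to0$. For large $n$, replace $L_n$ by $(L_nR^{(n)})^{-1}L_n$. The sequence remains bounded, and now $L_nR^{(n)}=I$.

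Let $X$ be a minimizer in Lemma 1, so that $P^\circ=XR^\circ$. Lemma 4 gives $X_n$ with $\limsup\|X_n\|^2\le\Lambda$ and $\|P^{(n)}-X_nR^{(n)}\|\to0$. Set

$$
X_n'=X_n+(P^{(n)}-X_nR^{(n)})L_n .
$$

Then $X_n'R^{(n)}=P^{(n)}$ and $\|X_n'-X_n\|\to0$. Thus $\limsup\Lambda_n\le\Lambda$, and Lemma 1 supplies the reverse bound.

**The infinite-horizon gain.** Let $\mathcal K$ be the closure of the curve $(i\omega,e^{-i\omega h})$ in $(i\mathbb R\cup\{\infty\})\times\mathbb T^m$. By Kronecker's theorem it contains $\{\infty\}\times\mathbb T^m$. Local uniform convergence of the $b_j$ then shows that the Padé curves eventually lie in any neighborhood of $\mathcal K$. They also approach each point of the original curve. Hence

$$
\sup_\omega f(i\omega,b(i\omega))\to\max_{\mathcal K}f \tag{9}
$$

for every real function $f$ continuous near $\mathcal K$.

Take $f=\max_{v\ne0}|Pv|^2/|Rv|^2$. If $y_{\rm r}\in L_2$, then $\xi=Ly_{\rm r}$ belongs to $L_2$, with $y_{\rm r}=R^\circ\xi$ and $y_{\rm p}=P^\circ\xi$. Therefore $OOG\le\max_{\mathcal K}f$.

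For the converse, use inputs $\psi^\circ\xi$ whose spectra concentrate at a frequency where $\psi^\circ W^\circ$ is finite and invertible. Such frequencies are dense, so equality holds. The same argument with $L_n$ identifies $OOG_n$ with the left side of (9).

**(c) implies (b).** As above, Lemma 4 gives uniformly bounded right inverses $U_n$ of $\mathbf A^{(n)}$ and left inverses $V_n$ of $\mathbf B^{(n)}$ for large $n$.

Let $\Phi$ satisfy (4). Lemma 4 gives $\Phi_n$ whose Padé costs have upper limit at most the cost of $\Phi$, and whose errors in the Padé version of (4) tend to zero. Define

$$
\Phi_n'=\Phi_n+U_n\big(\begin{bmatrix}I&0\end{bmatrix}-\mathbf A^{(n)}\Phi_n\big),\qquad
\Phi_n''=\Phi_n'+\Big(\begin{bmatrix}I\\0\end{bmatrix}-\Phi_n'\mathbf B^{(n)}\Big)V_n .
$$

The first correction enforces the first constraint. The second enforces the second constraint and preserves the first, because

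$$
\mathbf A\begin{bmatrix}I\\0\end{bmatrix}=E=\begin{bmatrix}I&0\end{bmatrix}\mathbf B .
$$

Both corrections tend to zero, so $\limsup J_n\le J$. The same corrections, applied to $\Phi=0$ for the delay plant, show that $J<\infty$.

Now let $\Phi_n$ be feasible for the Padé plant, with closed-loop map $T_n$ satisfying $\|T_n\|\le J_n+1/n$. Omitting the superscript $(n)$, the constraints give

$$
\begin{bmatrix}\mathbf A\\ \mathbf C\end{bmatrix}\Phi_n\begin{bmatrix}\mathbf B&\mathbf D\end{bmatrix}
=\begin{bmatrix}E&qB_1\\ C_1&T_n-D_{11}\end{bmatrix}.
$$

By Definition 2 and (9), the smallest singular values of the two outer factors are bounded away from zero on the axis, uniformly for large $n$. Hence $\Phi_n$ is bounded in $H^\infty$. Along a subsequence attaining $\liminf J_n$, Montel's theorem gives a limit that satisfies (4) and has cost at most $\liminf J_n$. Thus $J_n\to J$.

**Each of (a) and (b) implies (c).** Write $k=k^+-k^-$ for the decomposition into positive and negative parts.

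If the orders are not balanced, take $k$ from Lemma 3(ii). For $0<\varepsilon<1$, put

$$
P=z^{k^+},\qquad R=\begin{bmatrix}\varepsilon\\ z^{k^-}\end{bmatrix}.
$$

The solution $X=[\,0\ \ e^{-s\,k\cdot h}\,]$ gives $\Lambda\le1$. Every Padé solution satisfies $\varepsilon X_1=b^{k^+}-X_2b^{k^-}$, so

$$
\Lambda_n\ge\varepsilon^{-2}\operatorname{dist}(b^k,H^\infty)^2 .
$$

Thus $\limsup\Lambda_n\ge\varepsilon^{-2}$. For (b), use the regular plant $\dot x=-x$, $y=w$, $e=z^{k^+}w-z^{k^-}u$. It has $J=0$ and $J_n=\operatorname{dist}(b^k,H^\infty)$.

If the delays are rationally dependent, take $k\ne0$ with $k\cdot h=0$, and put $P=z^{k^+}-z^{k^-}$ and $R=1$. Then $\Lambda=0$ and $\Lambda_n=\|b^k-1\|^2$. The regular plant $\dot x=-x$, $y=w$, $e=(Pw,u)$ has $J=0$ and $J_n=\|b^k-1\|$. Lemma 3(iii) excludes convergence in both cases.

It remains to realize these pairs $(P,R)$ in the stated form. Let $\ell$ exceed the degrees of their monomials. Each monomial times $q^\ell$ is realized by a chain of $\ell$ equations

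$$
\dot x_1=-x_1+a,\qquad \dot x_{l+1}(t)=-x_{l+1}(t)+x_l(t-\tau_l),\qquad\tau_l\in\{0,h_1,\dots,h_m\}.
$$

Connecting the chains in parallel gives an exponentially stable system, which is regular with $W=q^{-\ell}$. ∎

**Remark 1.** Regularity cannot simply be omitted, even for one delay. Let $h=1$, $G_{\rm r}=(s-1)q^2$ and $G_{\rm p}=(z-e^{-1})q$. Then $G_{\rm p}^\circ/G_{\rm r}^\circ\in H^\infty$, so $\Lambda<\infty$. Since $r_N(1)$ is rational, the Padé quotient has a pole at $s=1$, and $\Lambda_n=\infty$ for every $n$.

## 4. Special cases

### 4.1 Equal orders

For $m\ge2$, equal orders are never balanced. The following result shows what the model contains at high frequencies.

**Corollary 1 (reciprocal delays).** Let (1) be regular and let $N_1=\dots=N_m=N\to\infty$ through even integers. Put $\zeta(\sigma)=(e^{-\sigma/h_1},\dots,e^{-\sigma/h_m})$. Then

$$
\liminf_n\Lambda_n\ge\min\big\{\|X\|^2:\ X\in H^\infty,\ P(\infty,\zeta(\sigma))=X(\sigma)R(\infty,\zeta(\sigma))\big\}.
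$$

*Proof.* The substitution $s=2N^2/\sigma$ preserves the half-plane and the $H^\infty$ norm, and it makes $q$ tend to zero. The ratio $(N+l)!/(N-l)!$ is asymptotic to $N^{2l}$ and is at most $(N+\frac12)^{2l}$. Dominated convergence in (2) therefore gives

$$
(-1)^N\,r_N(2N^2h_j/\sigma)\to e^{-\sigma/h_j}.
$$

Apply Montel's theorem to $X_n(2N^2/\sigma)$, where $X_n$ are the minimizers from Lemma 1. ∎

The equal-order LMI must therefore also certify a second system, in which the longest delay has become the shortest.

### 4.2 Rationally dependent delays

For dependent delays, the approximation must preserve the integer relations between them. This is achieved by the standard passage to base delays; cf. Avellar and Hale (1980).

**Corollary 2.** For arbitrary $h_1,\dots,h_m>0$, there are rationally independent $\bar h_1,\dots,\bar h_d>0$ and integers $c_{jl}\ge0$ with $h_j=\sum_lc_{jl}\bar h_l$. Replace $e^{-sh_j}$ by

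$$
\prod_{l=1}^d r_{\lceil n\bar h_l\rceil}(\bar h_ls)^{c_{jl}}.
$$

Then both gains converge for every regular system, and the optimal cost converges for every regular plant.

*Proof.* Identify the rational span of the delays with $\mathbb Q^d$. Let $\lambda:\mathbb R^d\to\mathbb R$ be the linear map that returns the represented number, and let $v_j$ represent $h_j$.

Choose a simplex in $\{\lambda=1\}$ containing all $v_j/h_j$ in its relative interior. Perturb its vertices to rational vectors $u_l$ with $\lambda(u_l)>0$. For a small perturbation these form a basis, in which every $v_j$ has positive rational coordinates. Divide the $u_l$ by a common denominator of those coordinates, and put $\bar h_l=\lambda(u_l)$.

Substituting monomials for the $z_j$ preserves regularity, so Theorem 1 applies. ∎

For commensurate delays, this prescribes powers of a single approximant. No feedthrough from the perturbation to the residual is required.

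### 4.3 At most one delay at infinite frequency

**Corollary 3.** Let (1) be regular, and suppose $P(\infty,z)$ and $R(\infty,z)$ together depend on at most one variable $z_j$. Then $\Lambda_n\to\Lambda$ for all orders tending to infinity, with no independence assumption.

*Proof.* In Step 2 of Lemma 4, average only in $z_j$. Then $S$ is an ordinary polynomial, so $S(b)\in H^\infty$. The rest of the proof of (a) is unchanged. ∎

This covers sensor attacks on an exponentially stable loop with constant feedthrough matrices, provided $D_{\rm r}$ is injective and $G_{\rm r}^\circ$ has full column rank on the closed right half-plane. In that case one can take $W=\psi I$.

## 5. Numerical example

Let $h_1>h_2$ and $\varepsilon>0$, and consider

$$
\dot x=-x+a,\qquad y_{\rm p}(t)=x(t-h_1),\qquad y_{\rm r}(t)=\begin{bmatrix}\varepsilon x(t)\\ x(t-h_2)\end{bmatrix}.
$$

The strong residual channel responds before any damage occurs. The system is regular with $W=s+1$.

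For the Padé model, the constraint in Lemma 1 is $\varepsilon X_1+b_2X_2=b_1$. On the axis,

$$
(1+\varepsilon^2)|X|^2=|\varepsilon X_1+b_2X_2|^2+|X_1-\varepsilon b_2X_2|^2=1+\varepsilon^{-2}\,|b_1-(1+\varepsilon^2)b_2X_2|^2 .
$$

Since $X_2\in H^\infty$ is free,

$$
\Lambda_n=\frac{1+d_n^2/\varepsilon^2}{1+\varepsilon^2},\qquad d_n=\operatorname{dist}(b_1/b_2,H^\infty).
$$

For the true delays the distance is zero, so $\Lambda=1/(1+\varepsilon^2)$.

Balanced orders give $d_n\to0$ by Lemma 3(i). For equal orders, $c=\kappa_1/\kappa_2=h_2/h_1$, and $g(1/c)=1-\sqrt{1-c^2}<c$. Thus (6) holds with $p=p'=1$ and $y$ close to one. It follows that $d_n\to1$ and $\Lambda_n\to\varepsilon^{-2}$. The limiting overestimate is a factor $1+\varepsilon^{-2}$, which is unbounded as $\varepsilon\to0$.

Take $h_1=0.1$, $h_2=0.05$ and $\varepsilon=0.1$, so that $\Lambda\approx0.990$. The number $d_n$ is the least norm of an $H^\infty$ function that agrees with $b_1$ at the zeros of $b_2$. One- and two-point Nevanlinna–Pick interpolation gives the finite-order entries below.

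| Orders $(N_1,N_2)$ | $d_n$ | $\Lambda_n$ |
|---|---|---|
| $(1,1)$ | $1/3$ | $11.99$ |
| $(2,2)$ | $0.645$ | $42.2$ |
| $(N,N)$, $N\to\infty$ | $1$ | $100$ |
| $(2,1)$ | $1/13$ | $1.58$ |
| $(4,2)$ | $0.025$ | $1.05$ |
| $(2N,N)$, $N\to\infty$ | $0$ | $0.990$ |

Passing from $(2,1)$ to $(2,2)$ improves the approximation of the shorter delay, yet multiplies the computed gain by about 27. All these models have $OOG_n=OOG=1/(1+\varepsilon^2)$. The error in the LMI value is therefore invisible in the magnitude responses and comes entirely from the order of arrival.

## 6. Conclusions

For distinct constant delays, diagonal Padé models reproduce the running OOG and the optimal H∞ cost of all regular problems in the limit exactly when the delays are rationally independent and the orders are asymptotically proportional to them. Approximating base delays extends the positive result to arbitrary constant delays. These statements concern optimal values. Convergence rates, and the performance of a Padé-designed controller on the delay plant, are not addressed here.

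## References

Avellar, C.E. and Hale, J.K. (1980). On the zeros of exponential polynomials. *J. Math. Anal. Appl.*, 73.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapters 9 and 10.

Fuhrmann, P.A. (1968). On the corona theorem and its application to spectral problems in Hilbert space. *Trans. Amer. Math. Soc.*, 132.

Glover, K., Lam, J., and Partington, J.R. (1991). Rational approximation of a class of infinite-dimensional systems II: Optimal convergence rates of L∞ approximants. *Math. Control Signals Systems*, 4.

Gumussoy, S. and Michiels, W. (2011). Fixed-order H-infinity control for interconnected systems using delay differential algebraic equations. *SIAM J. Control Optim.*, 49.

Leech, R.B. (2014). Factorization of analytic functions and operator inequalities. *Integral Equations Operator Theory*, 78.

Morris, K.A. (2001). H∞-output feedback of infinite-dimensional systems via approximation. *Systems Control Lett.*, 44.

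Peet, M.M. (2020). A convex solution of the H∞-optimal controller synthesis problem for multi-delay systems. *SIAM J. Control Optim.*, 58.

Provoost, E. and Michiels, W. (2026). Computing and optimizing the H²-norm of delay differential algebraic systems. arXiv:2603.10734.

Scholl, T.H. (2026). On a state-space realization of Padé approximations for linear systems with a delay: The Legendre-tau discretization. arXiv:2612.08400.

Seifullaev, R. and Teixeira, A.M.H. (2026). Performance analysis of time-delay systems under external perturbations using output-to-output gain. arXiv:2608.28969.

Teixeira, A.M.H., Sandberg, H., and Johansson, K.H. (2015). Strategic stealthy attacks: The output-to-output ℓ₂-gain. *54th IEEE Conference on Decision and Control*.

Trentelman, H.L. and Willems, J.C. (1991). The dissipation inequality and the algebraic Riccati equation. In *The Riccati Equation*. Springer.

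Wang, Y.-S., Matni, N., and Doyle, J.C. (2019). A system-level approach to controller synthesis. *IEEE Trans. Automat. Control*, 64.

Willems, J.C. (1972). Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates. *Arch. Rational Mech. Anal.*, 45.
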